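# THE PHASE-SUFFICIENCY THRESHOLD: WHEN FOURIER PHASE DETERMINES THE OUTPUT OF A CONVOLUTIONAL KAN OR MLP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Phase-based domain generalization discards or randomizes Fourier amplitudes, on the hypothesis that phase keeps the content of an image. We locate the threshold at which this hypothesis becomes true. The image is produced from Gaussian noise by a convolutional network with arbitrary depth, weights and piecewise analytic nonlinearities. The deciding quantity is the rank α of the network's Jacobian per pixel. If 0 < α < 1/2, the phase determines the image to any prescribed accuracy, under adversarial phase errors of a size independent of the number of pixels. No oversampling, known support or random mask is needed. Every pixel-labelling task then has a predictor that is nearly Bayes optimal on all phase-preserving domains at once. If α > 1/2 and the network is piecewise affine or polynomial, both conclusions fail, even with exact phases. The proof shows that amplitudes are encoded in how sensitively the phases respond to changes of content.

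## 1 INTRODUCTION

Many methods for out-of-distribution (OOD) generalization treat Fourier amplitude as style and Fourier phase as content. The Nonlinearity–Phase–Generalization (NPG) framework (Anonymous) formalizes this view for Kolmogorov–Arnold networks (KANs) and MLPs. Its bounds depend on the fraction γ of label information carried by phase, which it takes as given. But the phase of an image with n pixels consists of only about n/2 real numbers. **When can the other half be discarded at no cost, and how does the answer depend on the nonlinearities?**

**What earlier results leave open.** Classical uniqueness theorems need a known support and an oversampled transform, and give no stability uniform in the image size. Recovery thresholds in phase-only compressed sensing need a random measurement matrix. In domain generalization the matrix is the ordinary DFT. Counting equations does not settle this case. A stationary Gaussian texture on the torus, confined to a narrow frequency band, has very few degrees of freedom, yet its amplitudes are independent of its phases.

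**Approach.** A small Fourier coefficient turns faster under a perturbation than a large one. We prove that this effect lets one read the amplitudes from the tangent space of the set of attainable phases. Two families of images with different amplitudes therefore cross transversally in phase space, in a number of directions proportional to n. Near-collisions between them are exponentially rare.

Contributions: **1. A sharp threshold.** Stable recovery from phase holds for 0 < α < 1/2, with a matching converse for piecewise affine and polynomial networks. **2. A leverage law.** One formula relates phase sensitivity to amplitude for all networks below the threshold. **3. An OOD dichotomy.** The same threshold decides whether robustness to amplitude shift is free, and whether γ tends to 1.

## 2 PRELIMINARIES

**Background.** *Images.* Let $(\zeta_j)_{j\in\mathbb Z^d}$ be independent standard Gaussian vectors of a fixed dimension, and set
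$$x_j=g\big((\zeta_{j+l})_{|l|\le R}\big).$$
Distances between pixels use the sup norm. We assume only that $\mathbb E g^2<\infty$ and that $g$ is real-analytic on an open set of full measure. The image is $x=(x_j)_{j\in G}$, where $G=\{0,\dots,N-1\}^d$ and $n=N^d\to\infty$.

The analyticity assumption holds for every stride-one convolutional MLP or KAN whose nonlinearities are analytic between finitely many breakpoints. Indeed, a nonconstant analytic function on a connected open set has null level sets. We call $g$ *piecewise affine* if it agrees at each point with one of finitely many affine functions.

*Phase.* Frequencies lie in $\widehat G=\frac{2\pi}N G\subset\mathbb T^d$, and $\hat y_k=n^{-1/2}\sum_j y_je^{-ik\cdot j}$. The phase is $\Phi_k(y)=\hat y_k/|\hat y_k|$, with $0/0=0$. The set $\mathcal K$ contains one frequency from each pair $\{k,-k\}$ with $k\ne-k$, so $|\mathcal K|=n/2-O(1)$.

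The spectral density $s$ of the centered field is a trigonometric polynomial. It is positive almost everywhere unless $g$ is constant. Put $Z_k(y)=\hat y_k/\sqrt{s(k)}$, or $0$ if $s(k)=0$. The letter $Z$ denotes a standard complex Gaussian.

**Measures.** The *active dimension* of the network is
$$\alpha=\lim_{n\to\infty}\frac1n\operatorname{rank}\frac{\partial x}{\partial\zeta}\qquad\text{(in probability).}$$
Lemma 1 shows that the limit exists. The *phase distortion* between two arrays with entries in the unit disc is
$$\operatorname{dist}(\psi,\psi')=\frac1n\sum_k|\psi_k-\psi'_k|.$$

Throughout, τ > 0 is a sufficiently small parameter. Constants $C,c>0$ may depend on $g$ and τ, but not on $n$ or on a radius $r$. "With high probability" means with probability tending to 1.

## 3 THE THRESHOLD AND ITS IMPLICATIONS

We state the main result first. **Sec. 3.1** derives the leverage law and **Sec. 3.2** turns it into recovery. **Sec. 3.3** gives the OOD dichotomy and **Sec. 3.4** treats specific nonlinearities. Full proofs are in Appendix A.

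**Theorem 1 (Main theorem).**

*(a) Let $0<\alpha<1/2$. For every $\eta>0$ there are $\varepsilon>0$, independent of $n$, and decoders $\mathcal R_n$ such that*
$$\limsup_{n\to\infty}\ \mathbb E\sup_{\psi:\ \operatorname{dist}(\psi,\Phi(x))\le\varepsilon}\ \frac1n\|\mathcal R_n(\psi)-x\|^2\le\eta .$$

*(b) Let $\alpha>1/2$, and let $g$ be piecewise affine or polynomial. There is $r>0$ such that*
$$\sup_{\mathcal R}\ \mathbb P\big(\|\mathcal R(\Phi(x))-x\|\le r\sqrt n\big)\to0,$$
*where the supremum is over all measurable decoders.*

*Proof.* Part (a) follows from Theorem 2 and Proposition 2, as shown in Appendix A.6. Part (b) is proved in Appendix A.7. ∎

**Consequences.** 1. Below the threshold, a bounded number of bits per phase suffices at every image size. 2. A fixed fraction of the phases may be corrupted arbitrarily. 3. Depth, width and weights affect the criterion only through α.

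### 3.1 From Nonlinearities to Phase Sensitivity

The first step places the image on a manifold of nearly the right dimension.

**Lemma 1 (Local geometry).** *The limit α exists. For each τ there is $\alpha^+\in[\alpha,\alpha+\tau^2]$ with the following property. Given auxiliary random marks independent of ζ, there is a list of at most $C^n$ manifolds $\mathcal M\subset\mathbb R^G$, each carrying an integer $D(\mathcal M)$, and a random member $\mathcal M_x\ni x$ of the list, such that:*

1. *$\dim\mathcal M_x/n\to\alpha^+$ in probability, and $D(\mathcal M_x)\ge(\alpha-2\tau^2)n$ with high probability.*
2. *$\mathbb P(\mathcal M_x=\mathcal M,\ \|x-y\|\le r\sqrt n\mid\text{marks})\le C^nr^{D(\mathcal M)}$ for all $y$ and $r$.*
3. *If $y,y+v\in\mathcal M$ and $\|v\|\le r\sqrt n$, then $v$ is within $Cr^2\sqrt n$ of $T_y\mathcal M+\mathbb R^J$ for some set $J$ of at most $\tau^2n$ pixels.*

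The tangent space may favor some frequencies. A fixed filter removes this bias. We identify a continuous, real, even function $u$ on $\mathbb T^d$ with its Fourier multiplier, and let $P^u$ be the orthogonal projector onto $e^{u/2}T_x\mathcal M_x$.

View $G$ as a torus. A random matrix is *local* if it has bounded bandwidth and its $(j,j+l)$ entry is a bounded function of the inputs and marks within a bounded distance of $j$. The function may depend on $l$, but not on $j$ or $N$.

**Proposition 1 (Flattening).** *For every $\nu>0$ there are a deterministic $u$ and a local matrix Δ with $\mathbb E\Delta=0$ and $\|\Delta\|\le2$ such that*
$$\limsup_n\frac1n\mathbb E\|P^u-\alpha^+I-\Delta\|_F^2\le\nu^2 .$$

This step fails for band-limited textures. It holds here because the receptive field is finite.

Now let $0<\alpha\le\alpha^+<1/2$. There is a unique $q>0$ with
$$\tfrac12\,\mathbb E\frac{q}{q+|Z|^2}=\alpha^+.\tag{1}$$
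The threshold enters through the solvability of (1). As $\tau\to0$, $q$ converges to a positive finite limit.

Choose a Lipschitz function $f$ with $0\le f(r)\le q/(q+r^2)$, which vanishes on $[0,\tau/2]$ and equals $q/(q+r^2)$ for $r\ge\tau$. Set
$$t=\tfrac12\mathbb Ef(|Z|)\in[\alpha^+-\tau^2/2,\ \alpha^+),\qquad \theta=\frac{\alpha^+-t}{1-t}>0 .$$
For $k\in\mathcal K$ put $f_k=f(|Z_k|)$, and define the unit vector $p_k$ by $\langle p_k,v\rangle=\sqrt2\operatorname{Im}(\overline{\Phi_k}\,\hat v_k)$. If $\Phi_k=0$, use $1$ in its place. Let $A$ have rows $\sqrt{f_k/(1-f_k)}\;p_k^\top P^u$, and let
$$Q=AA^\top(AA^\top+\theta I)^{-1}.$$
These definitions apply to any pair $(y,\mathcal M)$ with $y\in\mathcal M$. If $|Z_k|\ge\tau$ and $v\in T_y\mathcal M$, then
$$(Ae^{u/2}v)_k=\sqrt{2q\,s(k)}\;e^{u(k)/2}\operatorname{Im}(\hat v_k/\hat y_k).\tag{2}$$
The last factor is the derivative of the $k$th phase angle in the direction $v$. Thus $Q_{kk}$ is a regularized leverage score of the Jacobian of the phase map.

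**Theorem 2 (Leverage law).** *Let $0<\alpha<1/2$. For every small τ there is a deterministic $u$ such that, at $(x,\mathcal M_x)$,*
$$\limsup_n\frac1n\,\mathbb E\sum_{k\in\mathcal K}\big|Q_{kk}-f(|Z_k|)\big|\le\tau^4 .$$

The leverage of a phase is therefore close to $q/(q+|Z_k|^2)$, a one-to-one function of the missing amplitude. Fix this $u$ from now on.

### 3.2 From Sensitivity to Recovery

**Definition 1.** A pair $(y,\mathcal M)$ with $y\in\mathcal M$ is *typical* if:

- $\|y\|^2\le(\mathbb Ex_0^2+1)n$;
- $\dim\mathcal M\le(\alpha+2\tau^2)n$ and $D(\mathcal M)\ge(\alpha-2\tau^2)n$;
- $\sum_{\mathcal K} f_k\ge(\alpha-\tau^2)n$ and $\sum_{\mathcal K}|Q_{kk}-f_k|\le\tau^2n$;
- $\tau\le|Z_k|\le\tau^{-1/16}$ for all but $\tau^2n$ frequencies in $\mathcal K$.

**Proposition 2 (Separation).** *There is $\varepsilon\in(0,\tau]$ such that, for large $n$, the following holds with probability at least $1-e^{-n}$. If $(x,\mathcal M_x)$ is typical, then every typical $(y,\mathcal M)$ with $\operatorname{dist}(\Phi(x),\Phi(y))\le4\varepsilon$ satisfies*
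$$\sum_{k\in\mathcal K}|f_k(x)-f_k(y)|<\tau n .$$

*Proof idea.* Two subspaces with different leverage scores have a sum of larger dimension. The colliding pairs therefore form a set of dimension below $(\alpha-\tau/4)n$, which is too small for $x$ to hit.

The decoder searches for any typical image whose phase matches the observation.

### 3.3 From Recovery to OOD Generalization

Let $(Y_j)$ be a nonconstant, finite-valued label field that is jointly stationary with $(x_j)$, as in segmentation. Let $\mathcal E^\star$ be the Bayes error for predicting $Y_0$ from the entire clean field.

A *domain* is a measurable map $\chi:\mathbb R^G\to\mathbb R^G$. A possibly randomized predictor $h$ has risk
$$\mathcal E_\chi(h)=\frac1n\sum_j\mathbb P\big(h(\chi(x))_j\ne Y_j\big).$$
Let $\mathcal D_\varepsilon$ consist of the domains with $\operatorname{dist}(\Phi(\chi(y)),\Phi(y))\le\varepsilon$ for all $y$. They may alter the amplitudes arbitrarily, and differently for each image. The per-pixel form of NPG's label-informativity is
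$$\gamma_n=\frac1{nH(Y_0)}\sum_jI(Y_j;\Phi(x)).$$

**Theorem 3 (OOD dichotomy).**

*(a) Let $0<\alpha<1/2$. For every label field and $\eta>0$ there are $\varepsilon>0$ and predictors $h_n$ such that, for large $n$,*
$$\mathcal E^\star\le\mathcal E_\chi(h_n)\le\mathcal E^\star+\eta\qquad\text{for all }\chi\in\mathcal D_\varepsilon .$$
*If $\mathcal E^\star=0$, then $\gamma_n\to1$.*

*(b) Under the hypotheses of Theorem 1(b), there are $c>0$ and a label field with $\mathcal E^\star=0$ such that $\limsup\gamma_n<1$. Moreover, for large $n$, every predictor has risk at least $c$ on some domain given by a positive Fourier multiplier.*

The predictors in (a) depend only on the source distribution. Their risk gap between any two domains of $\mathcal D_\varepsilon$ is at most η.

### 3.4 Case Study: ReLU, Spline and Polynomial Networks

**ReLU.** Let $z$ be a finite linear filter of ζ with unit variance, and let $x_j=\max(z_j-b,0)$. Shifts of a nonzero finite filter are linearly independent, so $\alpha=\mathbb P(z_0>b)$. Phase determines the image for every $b>0$ and for no $b<0$. The unbiased ReLU lies exactly at the threshold.

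**Sparse hidden layers.** Suppose all signals pass through a hidden layer in which the expected number of units with nonzero derivative is below 1/2 per pixel. The chain rule gives $\alpha<1/2$. So Theorem 1(a) applies whenever $\alpha>0$, whatever the later layers do. This covers spline KANs with sufficiently large flat pieces. The output itself need not be sparse.

**Polynomials.** Every nonconstant polynomial network has $\alpha=1$ (Appendix A.7). Phase never determines the output of such a KAN.

**Take-away.** NPG ranks nonlinearities by the total variation of their derivative. That quantity does not decide phase sufficiency, since it equals 1 for ReLU on both sides of the threshold. The relevant property is how many directions the nonlinearities collapse.

## 4 RELATED WORK

**Phase in vision.** Oppenheim & Lim (1981) showed that phase dominates the appearance of images. Amplitude augmentation builds on this observation (Chen et al., 2021; Xu et al., 2021). Meco & Cetin (2026) reconstruct images from phase and support constraints using untrained neural priors. Our question and the quantity γ come from NPG, but we use none of its bounds.

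**Recovery guarantees.** Hayes et al. (1980) and Hayes (1982) proved uniqueness from the oversampled phase of finitely supported signals. Jacques & Feuillen (2021) proved stable recovery of structured signals from the phases of Gaussian measurements. Chen et al. (2025) located the transition of basis pursuit in that model. Wu & Verdú (2012) identified information dimension as the threshold for stable linear compressed sensing, and Bora et al. (2017) introduced generative priors for random measurements. For amplitude data, Edidin & Suresh (2023) proved generic uniqueness up to sparsity about n/2 in a generic basis. To our knowledge, Theorem 1 is the first sharp threshold for stable recovery from DFT phase, even for images with independent sparse pixels.

**Techniques.** Asymptotic freeness between *independent* diagonal matrices in the pixel and Fourier bases is due to Tulino et al. (2010); see also Anderson & Farrell (2014). In Lemma 2 below, both matrices are functions of the same image. The formula in Theorem 2 has the form of free subordination (Biane, 1998). Proposition 1 is a stationary analogue of the scaling theorems of Barthe (1998) and Forster (2002). The partition in Lemma 1 follows Calinescu et al. (2005), and the multiscale covering is in the spirit of Yomdin (1983).

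## 5 CONCLUSIONS

For convolutional image models, the phase hypothesis holds when the active dimension lies strictly between zero and one half. Robustness to amplitude shift then costs asymptotically no accuracy. The value one half cannot be increased.

**Scope.** The network here produces the image or feature map whose amplitudes are then perturbed. We do not compare trained classifiers. **Limitations.** The decoder knows the image model and uses exhaustive search. The dependence of ε on η and $g$ is not explicit. The converse is proved only for piecewise affine and polynomial networks. **Future work.** The cases $\alpha\in\{0,1/2\}$, strided networks, and efficient decoding up to the threshold are not settled here.

## REFERENCES

Anonymous. Nonlinearity–Phase–Generalization theory: OOD bounds for KANs and MLPs. Under review.

G. Anderson and B. Farrell. Asymptotically liberating sequences of random unitary matrices. *Adv. Math.*, 2014.

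F. Barthe. On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.*, 1998.

P. Biane. Processes with free increments. *Math. Z.*, 1998.

A. Bora, A. Jalal, E. Price, and A. Dimakis. Compressed sensing using generative models. *ICML*, 2017.

G. Calinescu, H. Karloff, and Y. Rabani. Approximation algorithms for the 0-extension problem. *SIAM J. Comput.*, 2005.

G. Chen, P. Peng, L. Ma, J. Li, L. Du, and Y. Tian. Amplitude-phase recombination. *ICCV*, 2021.

J. Chen, L. Lai, and A. Maleki. Phase transitions in phase-only compressed sensing. arXiv:2501.11905, 2025.

D. Edidin and A. Suresh. The generic crystallographic phase retrieval problem. arXiv:2307.06835, 2023.

J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS*, 2002.

M. Hayes. The reconstruction of a multidimensional sequence from the phase or magnitude of its Fourier transform. *IEEE Trans. ASSP*, 1982.

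M. Hayes, J. Lim, and A. Oppenheim. Signal reconstruction from phase or magnitude. *IEEE Trans. ASSP*, 1980.

L. Jacques and T. Feuillen. The importance of phase in complex compressive sensing. *IEEE Trans. Inf. Theory*, 2021.

E. Meco and A. E. Cetin. Image reconstruction from phase with untrained neural priors. arXiv:2609.30659, 2026.

A. Oppenheim and J. Lim. The importance of phase in signals. *Proc. IEEE*, 1981.

A. Tulino, G. Caire, S. Shamai, and S. Verdú. Capacity of channels with frequency-selective and time-selective fading. *IEEE Trans. Inf. Theory*, 2010.

Y. Wu and S. Verdú. Optimal phase transitions in compressed sensing. *IEEE Trans. Inf. Theory*, 2012.

Q. Xu, R. Zhang, Y. Zhang, Y. Wang, and Q. Tian. A Fourier-based framework for domain generalization. *CVPR*, 2021.

Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.*, 1983.

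## A DETAILED PROOFS

We repeatedly use that a ball of radius $M\sqrt n$ in dimension at most $n$ has volume at most $C_M^n$.

### A.1 Lemma 1

Let $x^\circ$ be the image obtained by repeating $(\zeta_j)_{j\in G}$ periodically. It is stationary on the torus. It agrees with $x$ except within distance $R$ of the boundary, so $\mathbb E\|x-x^\circ\|^2=o(n)$.

**Cells.** Give the pixels of the torus independent uniform marks. Let $c(j)$ be the pixel with the highest mark within distance $L$ of $j$. The level sets of $c$ are the *cells*. The *core* of a cell consists of the pixels whose $R$-neighborhood lies in that cell.

Pixel $j$ lies in a core whenever the highest mark within distance $L+R$ of $j$ is within distance $L-R$. Choose $L$ so that this has probability at least $1-\tau^2/3$. Given the marks, the restrictions of $x^\circ$ to distinct cores depend on disjoint inputs. Cores have finitely many shapes up to translation.

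**Patches.** Fix a shape and consider the map from inputs to pixel values on it. By analyticity, its rank is locally constant off a null set. Near a point where this holds, the constant rank theorem shows that a small ball maps into a *patch*. By this we mean the graph of a smooth function over a closed cube in some of the coordinates, with dimension equal to the rank. The map to these coordinates is a submersion. After shrinking the ball, it therefore pushes Gaussian measure on the ball to a bounded density.

Choose finitely many such balls covering mass at least $1-\tau^2/3$. A core is *regular* if its input lies in one of them, and it receives the patch of the first such ball. Pixels outside regular cores are *free*.

Let $\mathcal M^\circ$ be the product of the assigned patches and one copy of $\mathbb R$ for each free pixel. Define $\mathcal M_x$ in the same way, after also freeing every core that comes within distance $R$ of the boundary. Then $x\in\mathcal M_x$, and there are at most $C^n$ possible assignments. Let $D$ be the sum of the patch dimensions.

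**The three properties.** The Jacobian rows of the regular cores are block diagonal, so
$$D\le\operatorname{rank}(\partial x/\partial\zeta)\le\dim\mathcal M_x .$$
Up to $o(n)$, the outer quantities are sums of $n$ bounded, stationary, finitely dependent variables. After division by $n$ they converge in probability, to constants that differ by less than $\tau^2$. Since τ is arbitrary, α exists, and property 1 holds.

On the event $\mathcal M_x=\mathcal M$, the $D$ patch coordinates have joint density at most $C^n$, by independence. This gives property 2.

For property 3, let $J$ be the union of the regular cores on which $v$ has norm above $Kr$. There are at most $n/K^2$ of them, so $|J|\le\tau^2n$ for a large constant $K$. On each remaining regular core, the distance of $v$ from the tangent space is at most $C$ times its squared norm there. The squares of these distances sum to at most $Cr^4n$. ∎

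### A.2 Proposition 1

The tangent space of $\mathcal M^\circ$ at $x^\circ$ is a subspace of codimension $o(n)$ in $T_x\mathcal M_x$. We may therefore work with its projector $P$, which is local and block diagonal over cells.

Call a sequence of matrices *quasi-local* if local matrices approximate it in operator norm, uniformly for large $N$. By polynomial approximation, this class contains the continuous multipliers. It is closed under sums, products and continuous functions of symmetric matrices. So
$$P^u=e^{u/2}P\,(Pe^uP+I-P)^{-1}Pe^{u/2}$$
is quasi-local. Its mean is a multiplier whose symbol converges uniformly to a continuous even function $m_u:\mathbb T^d\to[0,1]$. Centered local matrices of norm at most 2 approximate $P^u-\mathbb EP^u$. It remains to prove that
$$\inf_u\|m_u-\alpha^+\|_2=0,$$
where $\mathbb T^d$ carries its uniform probability measure.

**A convex potential.** By quasi-locality, the limit
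$$\Psi(u)=\lim_n\frac1n\mathbb E\log\det(Pe^uP+I-P)-\alpha^+\!\int u$$
exists. In direction $w$, the log determinant has first derivative $\operatorname{tr}(P^uw)$. Its second derivative is $\operatorname{tr}(P^uw^2)-\operatorname{tr}(P^uwP^uw)\in[0,\operatorname{tr}w^2]$. Hence
$$0\le\Psi(u+w)-\Psi(u)-\int(m_u-\alpha^+)w\le\tfrac12\|w\|_2^2.\tag{3}$$
Thus Ψ is convex and 1-Lipschitz in $L^2$, with $\Psi(0)=0$.

**The potential decreases at most logarithmically along smooth rays.** Let $u$ be smooth. Let $V$ be an orthonormal basis of the range of $P$, with each column supported in one cell. For $\omega\in\mathbb T^d$ put
$$M_\omega=\operatorname{diag}\big(e^{i\omega\cdot(j-c(j))}\big),\qquad \Theta(\omega)=\det(V^*M_\omega^*e^uM_\omega V),$$
where $j-c(j)$ is taken in $[-L,L]^d$. Then Θ is a positive trigonometric polynomial of degree at most $2Ln$ in each variable, and $\Theta(0)$ is the determinant in Ψ.

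For $\omega\in\widehat G$, the factor $e^{-i\omega\cdot c(j)}$ only multiplies the columns of $V$ by unit scalars. So $\Theta(\omega)=\det(V^*e^{u(\cdot+\omega)}V)$. Jensen's inequality gives
$$\log\Theta(\omega)\ge\operatorname{tr}\big(V^*u(\cdot+\omega)V\big).$$
Averaging over $\omega\in\widehat G$ yields $\max\log\Theta\ge(\operatorname{tr}P)\int u-o(n)$.

For $\kappa\le1$, a univariate trigonometric polynomial of degree $m$ has maximum modulus at most $(C/\kappa)^{2m}$ times its maximum on $[-\kappa,\kappa]$. This follows from Lagrange interpolation at $2m+1$ equally spaced points. Applying it in each variable, we find $|\omega|\le\kappa$ with
$$\log\Theta(\omega)\ge(\operatorname{tr}P)\int u-Cn\log(C/\kappa)-o(n).$$
Moving ω to the nearest point of $\widehat G$ changes $M_\omega$ by $O(L/N)$, and hence changes $\log\Theta$ by $o(n)$. Replacing the translate of $u$ by $u$ then costs at most $(\kappa+o(1))n\operatorname{Lip}(u)$. Therefore
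$$\Psi(u)\ge-C\log(C/\kappa)-\kappa\operatorname{Lip}(u).$$
Taking $u=\mu w$ and $\kappa=1/\mu$ gives, for every smooth even $w$,
$$\Psi(\mu w)\ge-C_w-C\log\mu\qquad(\mu\ge1).\tag{4}$$

**Conclusion.** Suppose $\|m_u-\alpha^+\|_2\ge a>0$ for all $u$. Set $u_0=0$ and $u_{i+1}=u_i-(m_{u_i}-\alpha^+)$. By (3), $\Psi(u_i)\le-a^2i/2$. By convexity, $\Psi(\mu u_i/i)\le-a^2\mu/2$ whenever $i\ge\mu$.

The functions $u_i/i$ are bounded by 1, so a subsequence converges weakly in $L^2$ to an even function $v$. Choose a smooth even $w$ within $a^2/8$ of $v$. For each μ, Mazur's lemma gives a convex combination of the $u_i/i$ with $i\ge\mu$ that is also within $a^2/8$ of $v$. Convexity and the Lipschitz bound now give $\Psi(\mu w)\le-a^2\mu/4$ for every μ. This contradicts (4). ∎

### A.3 Local and spectral matrices decouple

Assume $\alpha>0$. For a bounded Lipschitz function $h$ vanishing near 0, define the *spectral letter*
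$$B[h]=\sum_{k\in\mathcal K}h(|Z_k|)\,p_kp_k^\top-\tfrac12\mathbb Eh(|Z|)\,I .$$
Let Δ be local with $\mathbb E\Delta=0$. An *alternating word* is a nonempty product in which Δ alternates with spectral letters, possibly with different functions $h$. Let $\Pi_k$ project onto the real plane of frequencies $\pm k$, and put $\operatorname{bd}(W)=\sum_{\mathcal K}\Pi_kW\Pi_k$.

**Lemma 2.** *For every spectral letter $B$ and every fixed alternating word $W$:*

*(a) $\frac1n\operatorname{tr}B\to0$ in probability;*

*(b) $\frac1n\mathbb E\operatorname{tr}W\to0$;*

*(c) if $W$ begins and ends with Δ, then $\frac1n\mathbb E\|\operatorname{bd}(W)\|_F^2\to0$.*

*Proof.* Constants in this proof may depend on all the fixed data.

**Reduction.** Let $\tilde x$ be the periodic image obtained by truncating $g$ and adding small independent random signs to the pixels. It is bounded, and its spectral density $\tilde s$ is strictly positive. Both $\limsup\frac1n\mathbb E\|x-\tilde x\|^2$ and $\|s-\tilde s\|_\infty$ can be made arbitrarily small. Since $s>0$ almost everywhere, so can
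$$\limsup_n\frac1n\mathbb E\sum_k\min(1,|Z_k-\tilde Z_k|^2).$$
The $k$th block of a spectral letter is a bounded Lipschitz function of $Z_k$. By telescoping, each word changes arbitrarily little in $\frac1n\mathbb E\|\cdot\|_F^2$. So we may assume $x=\tilde x$.

**Spectral letters have small entries.** For $k\in\mathcal K$, stationarity gives $\mathbb EZ_k=\mathbb EZ_k^2=0$ and $\mathbb E|Z_k|^2=1$. By finite dependence, cumulants of order $m\ge3$ are $O(n^{1-m/2})$. Hence $Z_k\to Z$ in law, uniformly in $k$. Also
$$p_k(j)p_k(j')=\tfrac1n\Big[\cos(k\cdot(j-j'))-\operatorname{Re}\big(\Phi_k^2e^{ik\cdot(j+j')}\big)\Big].$$
By rotation invariance of $Z$ and orthogonality of characters, the entries of $\mathbb EB$ tend to zero uniformly.

Each entry of $B$ is $O(n^{-1/2})$-Lipschitz in $x$. Changing the independent variables at $an$ sites therefore moves it by $O(\sqrt a)$. By concentration of product measures in Hamming distance, any fixed deviation from its median has exponentially small probability. A union bound gives
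$$\max_{j,j'}|B_{jj'}|\to0\quad\text{in probability},\tag{5}$$
which proves (a).

**Resampling.** For a given pixel $j$, let a prime denote independent resampling of the boundedly many variables that determine row $j$ of Δ. Then $\|B-B'\|=O(n^{-1/2})$. The matrix $\Delta-\Delta'$ has $O(1)$ nonzero entries, all near $j$. Consequently every word satisfies
$$W-W'=E_1+E_2,\qquad\|E_1\|=O(n^{-1/2}),\quad\|E_2\|_F=O(1).\tag{6}$$

Call uniformly bounded random vectors $(a_j)$ *stable* if $\frac1n\sum_j\mathbb E\|a_j-a_j'\|\to0$. Suppose that $(U^\top e_{j+l})_j$ is stable for each fixed $l$, and that $(Xe_j)_j$ is stable. Then
$$\frac1n\mathbb E\operatorname{tr}(\Delta UX)=\frac1n\sum_{j,l}\mathbb E\,\Delta_{j,j+l}\langle U^\top e_{j+l},Xe_j\rangle\to0,\tag{7}$$
because the primed inner product is independent of the centered variable $\Delta_{j,j+l}$.

**Induction.** Call an alternating word *inner* if it begins and ends with a spectral letter. We claim that every inner word $V$ satisfies
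$$\frac1n\mathbb E\sum_jV_{j,j+l}^2\to0\qquad\text{for each fixed }l.\tag{8}$$
For one letter this follows from (5).

Suppose (8) holds for inner words with at most $m$ spectral letters, and let $U$ be such a word. Then the rows $j+l$ of $U$ and of $U\Delta$ are stable. To see this, telescope with unprimed factors on the left. Terms containing $B-B'$ are negligible. In the other terms, $\Delta-\Delta'$ is preceded by an inner word, of which only boundedly many near-diagonal entries contribute. These are negligible by (8).

Now let $V=B\Delta U$, and let Γ keep only the $(j,j+l)$ entries of $V$. The sum in (8) equals $\operatorname{tr}(\Delta U\,\Gamma^\top B)$. By (6),
$$\|(\Gamma-\Gamma')^\top Be_j\|\le O(n^{-1/2})+O(1)\,\|Be_j\|_\infty .$$
So $(\Gamma^\top Be_j)$ is stable by (5), and (7) proves (8) for $V$.

**Conclusion.** The word Δ has mean zero. Any other alternating word has the trace of an inner word times $I$, Δ or $\Delta^2$. These matrices have bounded bandwidth, so (8) gives (b).

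For (c), write $W=\Delta U$. Here $U$ is the identity or an inner word followed by Δ, so its rows are stable. Put $X=\operatorname{bd}(W)^\top$, so that $\|\operatorname{bd}(W)\|_F^2=\operatorname{tr}(\Delta UX)$. Since $\|\Pi_ke_j\|^2=2/n$, (6) gives
$$\|(X-X')e_j\|^2\le\tfrac2n\|W-W'\|_F^2=O(1/n).$$
Now (7) applies. ∎

The approximation by $\tilde x$ has one more consequence. The Fourier coefficients of $\tilde x$ at $k\ne0$ have bounded fourth moments, so
$$\lim_{M\to\infty}\limsup_n\frac1n\sum_{k\ne0}\mathbb E(|\hat x_k|-M)_+^2=0.\tag{9}$$

### A.4 Theorem 2

Let $S$ have rows $\sqrt{f_k}\,p_k^\top$. Put
$$\mathsf f=SS^\top=\operatorname{diag}(f_k),\qquad F=S^\top S,\qquad H=P^u/\theta-I .$$
Direct substitution gives
$$I-Q=(I-\mathsf f)^{1/2}(I+SHS^\top)^{-1}(I-\mathsf f)^{1/2}.$$
We have $I+SHS^\top\succeq I-\mathsf f\succeq cI$. Hence
$$(I+FH)^{-1}=I-S^\top(I+SHS^\top)^{-1}SH$$
exists, and $K=H(I+FH)^{-1}$ has norm at most $C$, independently of $u$. Also $(I+SHS^\top)^{-1}=I-SKS^\top$, so
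$$Q_{kk}-f_k=f_k(1-f_k)\,p_k^\top Kp_k .$$
By Cauchy–Schwarz, it suffices to show that $\limsup\frac1n\mathbb E\|\operatorname{bd}(K)\|_F^2$ can be made arbitrarily small by the choice of $u$.

Let $B=F-tI=B[f]$ and $\Delta_*=P^u-\alpha^+I$. Evaluating on the range and kernel of $P^u$, and using $\theta+t(1-\theta)=\alpha^+$, we find
$$H_0:=H(I+tH)^{-1}=\frac{\Delta_*}{\alpha^+(1-t)} .$$
Since $I+FH=(I+BH_0)(I+tH)$, we have $K=H_0-KBH_0$. Iterating,
$$K=\sum_{i<m}(-1)^iH_0(BH_0)^i+(-1)^mK(BH_0)^m.\tag{10}$$

Take $u$ from Proposition 1. By telescoping, Lemma 2(b) and (c) hold for any fixed word in $\Delta_*$, up to an error that vanishes as $\nu\to0$. This controls the sum in (10).

For the remainder, use the identities
$$B^2=v_BI+B[f^2-2tf],\qquad \Delta_*^2=\alpha^+(1-\alpha^+)I+(1-2\alpha^+)\Delta_*,$$
where $v_B=\frac12\mathbb Ef(|Z|)^2-t^2\le t(1-t)$. Apply them repeatedly at the middle of $\operatorname{tr}[(H_0B)^m(BH_0)^m]$. Each nonscalar term is an alternating word. Therefore
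$$\limsup_n\frac1n\mathbb E\|(BH_0)^m\|_F^2\le\left(\frac{t(1-\alpha^+)}{\alpha^+(1-t)}\right)^m+o_{\nu\to0}(1).$$
The ratio is less than 1 because $t<\alpha^+$. Choose $m$ large and then ν small. ∎

### A.5 Proposition 2

In this section, $O(\tau^2)$ hides only absolute constants. Condition on the marks and fix $\mathcal M,\mathcal M'$ from the list. Let $\mathcal P\subset\mathbb R^{2n}$ consist of the pairs $(y,y')$ such that $(y,\mathcal M)$ and $(y',\mathcal M')$ are typical and
$$\operatorname{dist}(\Phi(y),\Phi(y'))\le4\varepsilon,\qquad\sum_{\mathcal K}|f_k-f_k'|\ge\tau n .$$
Primes now refer to $y'$.

**Rank gain.** Fix $(y,y')\in\mathcal P$ and put $\Gamma=AA^\top+A'A'^\top$. Inversion reverses the matrix order, so $\Gamma(\Gamma+\theta I)^{-1}$ dominates both $Q$ and $Q'$. Its trace is thus at least
$$\sum_k\max(Q_{kk},Q'_{kk})\ge\sum_k\frac{f_k+f_k'+|f_k-f_k'|}2-2\tau^2n\ge(\alpha+\tau/2-3\tau^2)n .$$
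Eigenvalues of Γ below $\tau^2\theta$ contribute at most $\tau^2n$ to this trace. Hence $[A,-A']$ has at least $(\alpha+\tau/2-4\tau^2)n$ singular values of size at least $\tau\sqrt\theta$.

**Linearization.** Suppose also that $(y+v,y'+w)\in\mathcal P$ and $\|(v,w)\|\le r\sqrt n$, where $r$ is small and $\varepsilon\le r^2$. Let $\mathcal I\subset\mathcal K$ be the set of frequencies at which:

- $s(k)\ge c$ and $|Z_k|,|Z'_k|\ge\tau$;
- $|\hat v_k|,|\hat w_k|\le r/\tau$;
- both pairs have phase discrepancy at most $4\varepsilon/\tau^2$.

For suitable $c$ and large $n$, only $O(\tau^2)n$ frequencies are omitted. Define
$$\Lambda(v,w)=\big(\operatorname{Im}(\hat v_k/\hat y_k)-\operatorname{Im}(\hat w_k/\hat y'_k)\big)_{k\in\mathcal I}.$$
Then $\|\Lambda\|\le C$. On $\mathcal I$ we have
$$\big|\Phi_k(y+v)-\Phi_k(y)\big(1+i\operatorname{Im}(\hat v_k/\hat y_k)\big)\big|\le Cr^2,$$
and likewise for $y'$. It follows that $\|\Lambda(v,w)\|\le Cr^2\sqrt n$.

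By Lemma 1(3), $(v,w)$ is within $Cr^2\sqrt n$ of a space
$$\mathcal V=(T_y\mathcal M+\mathbb R^J)\times(T_{y'}\mathcal M'+\mathbb R^{J'}),\qquad\dim\mathcal V\le(2\alpha+6\tau^2)n .$$
By (2), the rank gain and interlacing, $\Lambda|_{\mathcal V}$ has at least $(\alpha+\tau/2-O(\tau^2))n$ singular values above a constant $c$. So $(v,w)$ is within $Cr^2\sqrt n$ of the span of the remaining right singular vectors. This span has dimension at most $(\alpha-\tau/3)n$. Given $(y,y')$, it depends only on $(\mathcal I,J,J')$, for which there are at most $8^n$ choices.

**Covering.** Fix $\lambda\in(0,1)$ so small that
$$8^n(9/\lambda)^{(\alpha-\tau/3)n}\le\lambda^{-(\alpha-\tau/4)n}.$$
Choose $r_0$ so that the linearization holds for $r\le r_0$ and $Cr_0\le\lambda/4$.

Consider the part of $\mathcal P$ in a ball of radius $r\sqrt n$ centered in $\mathcal P$. Take a $\lambda r\sqrt n/4$-net of the ball of radius $r\sqrt n$ in each of the subspaces above, and then recenter. This covers that part by at most $\lambda^{-(\alpha-\tau/4)n}$ balls of radius $\lambda r\sqrt n$ centered in $\mathcal P$.

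Initially, $\mathcal P$ is covered by $C^n$ such balls of radius $r_0\sqrt n$. By iteration, if $r=\lambda^ir_0$ and $\varepsilon\le r^2$, it is covered by $C^nr^{-(\alpha-\tau/4)n}$ balls of radius $r\sqrt n$. The constant $C$ does not depend on $i$.

Project these balls to the first factor and apply Lemma 1(2), with $D(\mathcal M)\ge(\alpha-\tau/8)n$. After summing over $\mathcal M$ and $\mathcal M'$, the failure probability is at most $C^nr^{\tau n/8}$. Fix $i$ so that this is at most $e^{-n}$, and set $\varepsilon=\min(r^2,\tau)$. ∎

### A.6 Theorem 1(a)

By the law of large numbers, Lemma 1, Lemma 2(a), Theorem 2 and Markov's inequality, $(x,\mathcal M_x)$ is typical with probability at least $1-\tau^2-o(1)$.

The decoder rounds each entry of ψ to a finite ε-net of the disc. It then chooses a typical $(y,\mathcal M)$ whose phase is within distortion $2\varepsilon$ of the rounded array, or takes $y=0$ if there is none. Its output has Fourier coefficient $\sqrt n\,\mathbb Ex_0$ at frequency zero. At $k\ne0$ the coefficient is $[\hat y_k]_M$, the projection of $\hat y_k$ onto the disc of radius $M$. The normalized squared error is at most
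$$\frac{|\hat x_0-\sqrt n\,\mathbb Ex_0|^2}n+\frac2n\sum_{k\ne0}(|\hat x_k|-M)_+^2+\frac2n\sum_{k\ne0}\big|[\hat x_k]_M-[\hat y_k]_M\big|^2 .$$
The first term has mean $O(1/n)$. By (9), we can fix $M$ so that the second has limiting mean at most $\eta/2$. The third is always at most $8M^2$.

Suppose $x$ is typical and the conclusion of Proposition 2 holds. Then for every admissible ψ a candidate $y$ exists, and $\operatorname{dist}(\Phi(x),\Phi(y))\le4\varepsilon$. In what follows, implied constants do not depend on τ. All but $O(\sqrt\tau)n$ frequencies in $\mathcal K$ satisfy
$$|Z_k(x)|,|Z_k(y)|\in[\tau,\tau^{-1/16}],\qquad|f_k(x)-f_k(y)|\le\sqrt\tau,\qquad|\Phi_k(x)-\Phi_k(y)|\le\sqrt\tau .$$
At these frequencies $|Z_k|^2=q(1/f_k-1)$ and $1/f_k=O(\tau^{-1/8})$. The two squared moduli therefore differ by $O(\tau^{1/4})$. Since $s$ is bounded, $|\hat x_k-\hat y_k|=O(\tau^{1/8})$.

So the supremum over ψ of the third term has limiting mean $O(M^2\sqrt\tau+\tau^{1/4})$. Choose τ to make this at most $\eta/2$. Finally, for each $n$, fix marks for which the expected error is no larger than its average. ∎

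### A.7 Theorem 1(b)

**Lemma 3.** *Let $x=x^*+Uv$, where $v\in\mathbb R^D$, $(1/2+\beta)n\le D\le n$, and $\|Uv\|\ge\kappa\|v\|$ for all $v$. For every measurable $\mathcal R$ and every $r\le\kappa/2$,*
$$\operatorname{vol}\big\{v:\ \|v\|\le M\sqrt n,\ \ \|x-\mathcal R(\Phi(x))\|\le r\sqrt n\big\}\le C_M^n\,(2r/\kappa)^{\beta n}.$$

*Proof.* **Fibers of the phase.** Discard the $k\in\mathcal K$ for which $\hat x_k$ vanishes identically in $v$. After multiplying by a unit constant, write each remaining coefficient as $a_k+ib_k$, with $a_k,b_k$ real affine functions and $a_k\not\equiv0$. Off a null set, $\Phi(x)$ is determined by the slopes $t_k=b_k/a_k$ and at most $n$ signs.

Let $m\le n/2$ be the generic rank of the map $v\mapsto(t_k)$. Choose an $m\times m$ Jacobian minor that is not identically zero, with row set $\mathcal B$. Write $w$ for the coordinates of $v$ outside its columns. Since $\nabla t_k=(\nabla b_k-t_k\nabla a_k)/a_k$, the minor equals $\Xi(t_{\mathcal B})/\pi(v)$, where Ξ is a polynomial and $\pi=\prod_{k\in\mathcal B}a_k$.

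When $\Xi(t_{\mathcal B})\ne0$, the equations $b_k=t_ka_k$ for $k\in\mathcal B$ define an affine graph over $w$, of dimension $D-m\ge\beta n$. Change variables from $v$ to $(t_{\mathcal B},w)$. Lebesgue measure disintegrates over these affine fibers, with density proportional to $|\pi|$ on each.

On almost every fiber, the other slopes are rational functions with zero derivative, so they are constant. The decoder thus takes at most $2^n$ values on the fiber. The part of the set in question that lies in the fiber is covered by $2^n$ balls of radius $2r\sqrt n/\kappa$, centered at points of that part.

**Mass of a small ball.** On any ball $\mathsf B$ in the fiber,
$$\max_{\mathsf B}|\pi|\le C^n\operatorname{avg}_{\mathsf B}|\pi|,$$
with $C$ absolute. Indeed, let $v^*$ be a maximizer. Since π has degree at most $n$, expansion in Legendre polynomials on $[1/2,1]$ gives
$$|\pi(v^*)|\le C^n\int_{1/2}^1|\pi(v^*+\xi(v-v^*))|\,d\xi .$$
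Now average over $v\in\mathsf B$ and change variables, at a cost of at most $2^n$.

Each covering ball therefore has at most $C^n(2r/\kappa)^{\beta n}$ times the mass of the concentric ball of radius $\sqrt n$. That larger ball lies in $\{\|v\|\le(M+1)\sqrt n\}$. Integrating over the fibers proves the lemma. ∎

**Piecewise affine networks.** Here $x=x^*+U\zeta$ for one of at most $C^n$ pairs $(x^*,U)$, and $U$ is almost surely the Jacobian. Apply the construction of A.1 with τ small. For some fixed $\beta>0$, with high probability $U$ contains a square block-diagonal submatrix of size $D\ge(1/2+\beta)n$ with invertible blocks. The blocks come from a fixed finite list, so its least singular value is at least a fixed $\kappa>0$.

For each pair $(x^*,U)$ having such a submatrix, freeze the inputs outside its columns. The remaining inputs have density at most 1. With high probability, the whole relevant input has norm at most $M\sqrt n$. Lemma 3 and a union bound give success probability at most $o(1)+C^nr^{\beta n}$, uniformly in $\mathcal R$. Choose $r$ small.

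**Polynomial networks.** Let $g$ be a nonconstant polynomial. Let $l^*$ be the lexicographically last offset on which it depends, and choose a coordinate of $\zeta_{l^*}$ for which the partial derivative $\partial g$ is not identically zero. Let $v_j$ be that coordinate of $\zeta_{j+l^*}$, for $j\in G$, and freeze all other inputs.

The map $v\mapsto x$ is triangular. Its Jacobian determinant is a product of $n$ translates of $\partial g$, so $\alpha=1$. The logarithm of the modulus of a nonzero polynomial is Gaussian-integrable. By the law of large numbers, the determinant has modulus at least $C^{-n}$ with high probability. Each point has at most $(\deg g)^n$ preimages at which the determinant is nonzero.

Hence, off an event of vanishing probability, $x$ has density at most $C^n$ and norm at most $M\sqrt n$. Apply Lemma 3 with $U=I$ and choose $r$ small. ∎

### A.8 Theorem 3

**(a)** The lower bound holds by stationarity, because $\chi(x)$ is a function of the clean field.

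For the upper bound, approximate the Bayes rule in $L^1$ by a Lipschitz function of finitely many pixels, with values in the simplex of label distributions. Choose it to have excess risk at most $\eta/2$. Apply its translates to $\mathcal R_n(\Phi(\chi(x)))$, predicting arbitrarily at the $o(n)$ boundary pixels. The additional risk is at most $o(1)$ plus a constant times the root mean square reconstruction error. Theorem 1(a) makes this smaller than $\eta/2$, uniformly over $\mathcal D_\varepsilon$.

These predictors use only the phase. If $\mathcal E^\star=0$, Fano's inequality and concavity give $\frac1n\sum_jH(Y_j\mid\Phi(x))\to0$, so $\gamma_n\to1$.

**(b)** By Theorem 1(b), every phase decoder has normalized mean square error at least some $c_0>0$ for large $n$. Let $Y_j$ be a finite quantization of $x_j$ with $\mathbb E(x_0-Y_0)^2\le c_0/4$. Then $\mathcal E^\star=0$.

A label predictor that uses only $\Phi(x)$ and has risk $e$ is also a decoder, with error at most $c_0/2+Ce$. Hence $e\ge c_1$ for some $c_1>0$. Bayes error is at most conditional entropy, so $\limsup\gamma_n<1$.

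Finally, fix $n$ and any predictor. Choose a random multiplier with $a_k=a_{-k}$ and otherwise independent values $\log a_k$, uniform on $[-M,M]$. Condition on the image and its labels. The log amplitudes of the nonzero filtered coefficients are then uniform on a translate of a cube. As $M\to\infty$, their total variation distance from the uniform law on the untranslated cube tends to zero.

By dominated convergence, the predictor's average risk over these domains is at least $c_1-o(1)$. Its risk on one of them is therefore at least $c_1/2$. ∎
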